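# Uncertain Preferences in ASPIC⁺ under Observed Defeats: Preorders Are Universal, Partial and Total Orders Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dependencies among defeats can be induced by an uncertain preference over the arguments of a finite ASPIC⁺ theory, when some defeats have been observed and attention is restricted to designated ones. The eight combinations of transitivity, antisymmetry and totality give exactly four answers. Arbitrary relations and partial orders induce exactly the union-closed families. Preorders induce all families, and in this sense simulate incomplete argumentation frameworks with dependencies at polynomial cost. Total preorders, whose families we characterise, and linear orders lie strictly in between and are incomparable. To obtain all families over $m$ defeats from preorders, $m+1$ observed defeats suffice and $m/2-O(\log m)$ are necessary.

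## 1 Introduction

**Context.** An agent may know the arguments available to her opponent without knowing how he ranks them. In ASPIC⁺ [8], the ranking decides which attacks succeed as defeats, so she has to consider several defeat graphs. Preference-incomplete structured argumentation frameworks (pref-ISAFs) model this situation. They declare some comparisons fixed and others uncertain, and each way of settling the uncertain ones yields a graph, called a completion.

**Motivation and previous work.** Modgil and Prakken [7] pointed out that preference information does not resolve conflicts independently of one another. Yuste-Ginel [11] studies the resulting dependencies by comparing pref-ISAFs with the defeat-incomplete frameworks with dependencies (dep-IAFs) of Fazzinga, Flesca and Furfaro [5]. He shows that pref-ISAFs are strictly less expressive than dep-IAFs, and conjectures that two kinds of binary dependency suffice to capture them. Uncertain rules and premises are treated in a similar way in [10]. A related inverse problem, recovering a preference from a labelling of an abstract framework, is studied in [12].

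The preferences in [11] are arbitrary binary relations, although that paper notes that preorders are the usual choice. One might expect upper bounds for arbitrary relations to carry over to preorders. However, an axiom on preferences discards completions, and discarding completions can create dependencies.

**Focus and methodology.** We ask how these axioms affect what the agent can come to know. She starts from a pref-ISAF, learns that certain defeats hold or fail, and is interested in a designated set of defeats. Which families of possibilities can she be left with? For finite theories and preferences given directly on arguments, we prove the following.

- With preorders, she can be left with the completions of any dep-IAF, and the translation is polynomial (Theorem 1).
- The eight combinations of transitivity, antisymmetry and totality form four expressivity levels, arranged in a diamond (Theorem 3). We characterise three of them exactly. For linear orders we determine only the position in the diamond.
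- When arguments and attacks are listed explicitly, consistency of the observations is NP-complete on the top level and polynomial on the others (Proposition 4).
- In the worst case, preorders need $\Theta(m)$ observed defeats to express a family over $m$ defeats, however many auxiliary arguments are used (Theorem 4).

Fixing some variables, hiding others and studying closure operations is a standard method in constraint satisfaction. For total orders we borrow closure under pointwise minimum, and the associated greedy algorithm, from work on temporal and AND/OR precedence constraints [1, 9]. The complexity of disjunctive constraints over partial orders is studied in [2, 6], and our hardness result for preorders is in that spirit. The main contributions here are the expressivity classification and the bound on observations.

## 2 Background

### 2.1 Abstract frameworks with uncertain defeats

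An **abstract argumentation framework** (AF) [3] is a finite directed graph $\langle \mathsf A,\mathsf D\rangle$ of arguments and defeats. Argumentation semantics will not be needed.

**Definition 1** ([5]). A **dep-IAF** is a tuple $\langle \mathsf A,\mathsf D^F,\mathsf D^?,\Delta\rangle$. Here $\mathsf D^F,\mathsf D^?\subseteq \mathsf A^2$ are disjoint, and $\Delta$ is a set of propositional clauses whose variables are the elements of $\mathsf D^?$. Its **completions** are the AFs $\langle \mathsf A,\mathsf D^F\cup D\rangle$ such that $D\subseteq \mathsf D^?$ satisfies $\Delta$.

Positive, negative and mixed clauses are written $\mathsf{OR}$, $\mathsf{NAND}$ and $\mathsf{IMPLY}^\vee$ in [11]. The dis-imp-IAFs of that paper use only clauses with two literals. Every family of subsets of a finite set is the set of models of some set of clauses.

### 2.2 ASPIC⁺

We follow the presentation of [8] given in [11]. An **argumentation theory** consists of a language with a contrariness function, strict and defeasible rules, a partial naming of defeasible rules, axioms and ordinary premises. Two formulas are **contradictories** if the contrariness function relates them in both directions.

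Each premise is an argument. Applying a rule to one argument for each of its antecedents gives a further argument, and a rule may have no antecedents. We only consider theories with finitely many arguments.

An argument $X$ has a **preference-dependent attack** on $Y$ at a subargument $Y'$ if $Y'$ is an ordinary premise or ends with a defeasible rule, and the conclusions of $X$ and $Y'$ are contradictories. The other attacks, namely undercuts and attacks through one-directional contraries, are **preference-independent**.

For a relation $R$ on arguments, read $xRy$ as "$y$ is at least as good as $x$". Write $x<_Ry$ if $xRy$ and not $yRx$. We say that $x$ and $y$ are **tied** if $xRy$ and $yRx$.

**Definition 2** ([8]). Given $R$, an argument $X$ **defeats** $Y$ if it has a preference-independent attack on $Y$, or a preference-dependent attack on $Y$ at some $Y'$ with $X\not<_RY'$.

## 3 ASPIC⁺ with uncertain preferences and observed defeats

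### 3.1 Definitions and examples

We consider the following eight classes of reflexive relations.

| | no further axiom | antisymmetric | total | antisymmetric and total |
|---|---|---|---|---|
| transitivity not required | $\mathsf{Any}$ | $\mathsf{Anti}$ | $\mathsf{Tot}$ | $\mathsf{Tour}$ (tournaments) |
| transitive | $\mathsf{Pre}$ (preorders) | $\mathsf{PO}$ (partial orders) | $\mathsf{TPre}$ (total preorders) | $\mathsf{Lin}$ (linear orders) |

Throughout, $\mathsf P$ denotes one of them.

**Definition 3.** A **pref-ISAF** $\mathsf{IS}$ is an argumentation theory together with disjoint relations $\le^F$ and $\le^?$ on its arguments (see [11, Definition 10]). A **$\mathsf P$-completion** of $\mathsf{IS}$ is the AF of arguments and defeats given by some $R\in\mathsf P$ with ${\le^F}\subseteq R\subseteq{\le^F}\cup{\le^?}$.

We assume that $\le^F$ is reflexive. The diagonal has no effect on defeats, so the $\mathsf{Any}$-completions are the completions of [11].

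**Definition 4.** An **observation** is a pair $O=\langle O^+,O^-\rangle$ of sets of pairs of arguments. A completion $\langle\mathsf A,\mathsf D\rangle$ **agrees** with $O$ if $O^+\subseteq \mathsf D$ and $O^-\cap \mathsf D=\varnothing$.

A **window** is an injection $w$ from a finite set $E$ to pairs of arguments. The **$\mathsf P$-pattern** of $\langle\mathsf{IS},O,w\rangle$ is
$$\{\,w^{-1}[\mathsf D]\mid \langle\mathsf A,\mathsf D\rangle\text{ is a $\mathsf P$-completion of $\mathsf{IS}$ that agrees with }O\,\}\subseteq\wp(E).$$
We write $\mathrm{Pat}(\mathsf P)$ for the class of all non-empty $\mathsf P$-patterns.

A pattern records the dependencies among the designated defeats and disregards their endpoints.

**Example 1.** Take three pairwise contradictory ordinary premises $1,2,3$, and let every comparison between distinct premises be uncertain. Observe nothing, and let the window consist of the six possible defeats. The pattern has 27 members for $\mathsf{Any}$, 19 for $\mathsf{Pre}$, 13 for $\mathsf{TPre}$ and 6 for $\mathsf{Lin}$.

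Call the $\mathsf{TPre}$-pattern $\mathcal W$. It is not closed under union. Indeed, uniting the defeats given by $1<2<3$ and by $2<3<1$ would require $1$ to be tied with both $2$ and $3$, while $2<3$.

### 3.2 From arguments to tests

The following notion isolates the part of ASPIC⁺ that matters for patterns.

**Definition 5.** A **test** on a finite set $V$ is a pair $\langle x,S\rangle$ with $x\in V$ and $S\subseteq V$. We call $x$ its **attacker**. The test **holds** in a relation $R$ if $x\not<_Ry$ for some $y\in S$.

A **test system** consists of a finite set $V$, relations $F,U\subseteq V^2$ with $F$ reflexive, a set of **observed** tests, and **visible** tests $\tau_e$ for $e\in E$.

A relation $R\in\mathsf P$ is **legal** if $F\subseteq R\subseteq U$. It is a **solution** if, in addition, all observed tests hold in it. Put $D(R)=\{e\mid\tau_e\text{ holds in }R\}$. The $\mathsf P$-pattern of the system is the set of all $D(R)$ with $R$ a solution.

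In constructions we list the *fixed* pairs, which together with the diagonal make up $F$, and the *forbidden* pairs, which make up $V^2\setminus U$.

**Lemma 1.**

1. *For every $\langle\mathsf{IS},O,w\rangle$ there is a test system with the same $\mathsf P$-pattern and at most $|O^+|$ observed tests.*
2. *For every test system with $F\subseteq U$ and $k$ observed tests there is a triple $\langle\mathsf{IS},O,w\rangle$ with the same $\mathsf P$-pattern, $|O^+|=k$ and $O^-=\varnothing$.*

*Both translations are polynomial when arguments and attacks are listed explicitly.*

*Proof.* (1) Let $V$ be the set of arguments, $F={\le^F}$ and $U={\le^F}\cup{\le^?}$. If $X$ has a preference-independent attack on $Y$, represent $\langle X,Y\rangle$ by $\langle X,\{X\}\rangle$, which always holds. Otherwise represent it by $\langle X,S\rangle$, where $S$ is the set of subarguments at which $X$ attacks $Y$.

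The failure of $\langle x,S\rangle$ says that $x<_Ry$ for all $y\in S$. So we enforce a member of $O^-$ by adding $\langle x,y\rangle$ to $F$ and removing $\langle y,x\rangle$ from $U$, for each $y\in S$.

(2) Use the elements of $V$ as ordinary premises. List the observed and visible tests as $\langle x_j,S_j\rangle$, keeping repetitions. For each $j$, add a defeasible rule $S_j\Rightarrow c_j$ with $c_j$ fresh, and make $x_j$ a contradictory of every member of $S_j$. Any formula that still lacks a contradictory receives a fresh one.

The arguments are the premises and one argument $Y_j$ for each $c_j$. The premise $x_j$ attacks $Y_j$ exactly at the members of $S_j$, so it defeats $Y_j$ iff the test holds.

Put the $Y_j$ in a fixed strict chain above $V$, and let the preference on $V$ range between $F$ and $U$. Placing such a chain on top of a relation neither creates nor destroys transitivity, antisymmetry or totality. The pairs $\langle x_j,Y_j\rangle$ give the observation and the window. ∎

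We can therefore work with test systems. The lowest level is easy to identify.

**Proposition 1.** *Every non-empty union-closed family belongs to $\mathrm{Pat}(\mathsf P)$, for all eight classes. For $\mathsf P\in\{\mathsf{Any},\mathsf{Anti},\mathsf{Tot},\mathsf{PO}\}$, every $\mathsf P$-pattern is union-closed.*

*Proof.* Let $\mathcal T$ be non-empty and union-closed. Take points $z$ and $y_D$ for $D\in\mathcal T$, with nothing fixed or forbidden. Observe $\langle z,\{y_D\mid D\in\mathcal T\}\rangle$ and put $\tau_e=\langle z,\{y_D\mid e\in D\}\rangle$. In a solution $R$, the set $D(R)$ is the union of the non-empty subfamily $\{D\mid z\not<_Ry_D\}$. Each $D\in\mathcal T$ is obtained from a linear order with only $y_D$ below $z$, and linear orders belong to all eight classes.

For the second claim, let $R_1,R_2$ be solutions. It suffices to find a legal $R$ with ${<_R}={<_{R_1}}\cap{<_{R_2}}$, since a test then holds in $R$ iff it holds in $R_1$ or in $R_2$.

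For $\mathsf{Anti}$ and $\mathsf{PO}$, take $R_1\cap R_2$. For $\mathsf{Tot}$, take $R_1\cup R_2$. For $\mathsf{Any}$, treat each pair $\{x,y\}$ separately. If one of $R_1,R_2$ is symmetric on the pair, copy that relation there. Otherwise take their union there. ∎

### 3.3 Some positive results

Neither arbitrary relations nor partial orders can express that two defeats are individually possible but mutually exclusive. Preorders lie between these two classes, yet they can express this and every other dependency. They can even preserve the endpoints of the defeats.

**Theorem 1.** *Given a dep-IAF with argument set $\mathsf A$, one can construct in polynomial time a pref-ISAF $\mathsf{IS}$, an observation $O$ with $O^-=\varnothing$, and distinct arguments $Y_a$ of $\mathsf{IS}$ for $a\in\mathsf A$, with the following property. After identifying $Y_a$ with $a$, the restrictions to $\{Y_a\mid a\in\mathsf A\}$ of the $\mathsf{Pre}$-completions that agree with $O$ are exactly the completions of the dep-IAF.*

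*In particular, $\mathrm{Pat}(\mathsf{Pre})$ contains every non-empty family.*

*Proof.* Let the dep-IAF be $\langle\mathsf A,\mathsf D^F,\mathsf D^?,\Delta\rangle$, and put $E=\mathsf D^?$. We may assume that $\Delta$ contains the clause $e\lor\lnot e$ for every $e\in E$.

*The test system.* Take a point $z$, a point $u_e$ for each variable $e$, and points $v_\ell,y_\ell$ for each literal $\ell$. For $\ell\in\{e,\lnot e\}$, fix $\langle z,u_e\rangle$, $\langle u_e,y_\ell\rangle$ and $\langle v_\ell,y_\ell\rangle$, and forbid $\langle v_\ell,z\rangle$. Observe:

- (a) $\langle u_e,\{y_e,y_{\lnot e}\}\rangle$, for each $e$;
- (b) $\langle v_\ell,\{u_e\}\rangle$, for each $e$ and each $\ell\in\{e,\lnot e\}$;
- (c) $\langle z,\{v_\ell\mid\ell\in\gamma\}\rangle$, for each $\gamma\in\Delta$.

Put $\tau_e=\langle z,\{v_e\}\rangle$.

*Solutions give models.* Let $R$ be a solution, and call $\ell$ *true* if $z\not<_Rv_\ell$. Fix $e$. By (a) and the fixed pairs, $y_\ell Ru_e$ for some $\ell\in\{e,\lnot e\}$. Transitivity gives $v_\ell Ru_e$, so (b) gives $u_eRv_\ell$. Hence $zRv_\ell$. The converse pair is forbidden, so $\ell$ is not true.

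By (c) for the clause $e\lor\lnot e$, the opposite literal is true. The true literals therefore form a valuation, which satisfies $\Delta$ by (c). Its set of true variables is $D(R)$.

*Models give solutions.* Given a model of $\Delta$, form four classes of tied points:
$$\{z\},\qquad K=\{u_e\mid e\in E\}\cup\{v_\ell,y_\ell\mid\ell\text{ false}\},\qquad L=\{v_\ell\mid\ell\text{ true}\},\qquad H=\{y_\ell\mid\ell\text{ true}\}.$$
Order them by $\{z\}<K<H$ and $L<H$, leaving $L$ incomparable with $z$ and with $K$. This preorder is legal. Test (a) holds by a tie. Test (b) holds by a tie if $\ell$ is false, and by incomparability if $\ell$ is true. Finally, $z\not<v_\ell$ iff $\ell$ is true. So (c) holds, and the visible tests return the model.

*The endpoints.* Apply Lemma 1(2), and extend the theory with fresh formulas as follows. For each $e=\langle a,b\rangle\in\mathsf D^F\cup\mathsf D^?$, add an ordinary premise $p_e$. For each $b\in\mathsf A$, add one defeasible rule whose antecedents are all the premises $p_{\langle a,b\rangle}$ and whose conclusion is $d_b$. Let $Y_b$ be the resulting argument. Make $d_a$ and $p_{\langle a,b\rangle}$ contradictories, and supply missing contradictories as before.

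Then $Y_a$ attacks $Y_b$ iff $\langle a,b\rangle\in\mathsf D^F\cup\mathsf D^?$, and it does so only at $p_{\langle a,b\rangle}$. Attacks among the old arguments are unchanged.

Let $\pi$ be the identity on old arguments, and put
$$\pi(Y_b)=z,\qquad \pi(p_e)=v_e\ \ (e\in\mathsf D^?),\qquad \pi(p_e)=z\ \ (e\in\mathsf D^F).$$
Replace $\le^F$ and $\le^?$ by their preimages under $\pi$. Each new argument is now tied to its image, so the legal preorders are exactly the preimages of the old ones. Thus $Y_a$ always defeats $Y_b$ if $\langle a,b\rangle$ is fixed. If $e=\langle a,b\rangle$ is uncertain, it does so iff $\tau_e$ holds. ∎

The construction uses both ties and incomparability. Tournaments have neither, but they reach the same level because they allow cycles.

**Proposition 2.** *Given a set $\Delta$ of clauses over $E$, one can construct in polynomial time a test system whose $\mathsf{Tour}$-pattern is the set of models of $\Delta$. Hence $\mathrm{Pat}(\mathsf{Tour})$ contains every non-empty family.*

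*Proof.* Take a point $v_\ell$ for each literal and a point $g_\gamma$ for each clause, with nothing fixed or forbidden. For each $\gamma\in\Delta$, observe $\langle g_\gamma,\{v_\ell\mid\ell\in\gamma\}\rangle$. For each $\ell\in\gamma$, also observe $\langle v_\ell,\{v_{\lnot\ell},g_\gamma\}\rangle$. Put $\tau_e=\langle v_e,\{v_{\lnot e}\}\rangle$.

A tournament defines a valuation in which $\ell$ is true iff $v_{\lnot\ell}<v_\ell$. In a solution, the first test gives some $\ell\in\gamma$ with $v_\ell<g_\gamma$, and the second makes this $\ell$ true. Conversely, given a model, order each pair $v_e,v_{\lnot e}$ accordingly and put $v_\ell<g_\gamma$ iff $\ell$ is true. Any orientation of the remaining pairs gives a solution. ∎

Theorem 1 also has a consequence for the comparison used in [11], where nothing is observed or hidden.

**Corollary 1.** *There is a pref-ISAF whose set of $\mathsf{Pre}$-completions is not, under any renaming of arguments, the set of $\mathsf{Any}$-completions of a pref-ISAF or the set of completions of a dis-imp-IAF.*

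*Proof.* Choose a pref-ISAF with $\{\{1\},\{2\},\{3\}\}$ among its $\mathsf{Pre}$-patterns. This family is closed neither under union nor under the elementwise majority of three sets. Both operations preserve agreement with an observation and commute with $w^{-1}$. So the defeat relations of the $\mathsf{Pre}$-completions are closed under neither. However, $\mathsf{Any}$-completions are closed under union by Proposition 1, and the models of two-literal clauses are closed under majority. ∎

### 3.4 Some negative results for total orders

What is lost when the preference is transitive and total? Represent such a relation by a **score** $p:V\to\mathbb R$, with $uRv$ iff $p(u)\le p(v)$. A score gives a $\mathsf{TPre}$-solution iff

- $p(x)\ge\min p[S]$ for each observed test $\langle x,S\rangle$, where $\min\varnothing=\infty$;
- $p(v)\ge p(u)$ for each $\langle u,v\rangle\in F$;
- $p(u)>p(v)$ for each $\langle u,v\rangle\notin U$.

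The injective scores satisfying these conditions give the $\mathsf{Lin}$-solutions. The following fact is checked directly on each condition (cf. [1]).

**Fact 1.** These conditions are preserved by composing a score with a strictly increasing function, and by taking pointwise minima of scores.

To describe the resulting patterns, think of the members of a family as advisers. Each goes through the defeats in his own order, at an arbitrary pace. The first to reach a defeat decides whether it holds, and simultaneous decisions are resolved in its favour.

**Definition 6.** Let $\mathcal T\subseteq\wp(E)$ be non-empty. Assign to each $D\in\mathcal T$ a total preorder $\sqsubseteq_D$ on $E$, its **agenda**. A **schedule** is a tuple of functions $t_D:E\to\mathbb R$ such that $t_D(e)\le t_D(e')$ iff $e\sqsubseteq_De'$. Its **outcome** is
$$\{e\mid e\in D\text{ for some }D\in\mathcal T\text{ that minimises }t_D(e)\}.$$
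The family is **agenda-closed** if the agendas can be chosen so that every outcome belongs to $\mathcal T$.

If every agenda ties all of $E$, the condition is closure under union.

**Theorem 2.** *$\mathrm{Pat}(\mathsf{TPre})$ is the class of agenda-closed families.*

*Proof.* Let $\mathcal T$ be a non-empty $\mathsf{TPre}$-pattern. For $\tau_e=\langle x_e,S_e\rangle$, put $\rho_e(p)=\min p[S_e\cup\{x_e\}]$. Then $\tau_e$ holds under $p$ iff this minimum is attained in $S_e$. For each $D\in\mathcal T$, choose a solution $p_D$ that yields $D$, and let $\sqsubseteq_D$ order $E$ by the values $\rho_e(p_D)$.

Given a schedule, choose strictly increasing functions $g_D$ with $g_D(\rho_e(p_D))=t_D(e)$ for all $e$. By Fact 1, $q=\min_D\,g_D\circ p_D$ is a solution, and $\rho_e(q)=\min_Dt_D(e)$. The score $q$ attains this value in $S_e$ iff some $g_D\circ p_D$ does. That happens iff some $D$ minimises $t_D(e)$ and contains $e$. So $q$ yields the outcome of the schedule, which therefore belongs to $\mathcal T$.

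Conversely, let $\mathcal T$ be agenda-closed. Take points $x_e$ and $v_{D,e}$ for $e\in E$ and $D\in\mathcal T$. Fix $\langle v_{D,e},v_{D,e'}\rangle$ if $e\sqsubseteq_De'$, and forbid it otherwise. Fix all pairs $\langle x_e,v_{D,e}\rangle$. Observe $\langle x_e,\{v_{D,e}\mid D\in\mathcal T\}\rangle$ for each $e$, and put $\tau_e=\langle x_e,\{v_{D,e}\mid D\ni e\}\rangle$.

A score $p$ is a solution iff $t_D(e)=p(v_{D,e})$ defines a schedule and $p(x_e)=\min_Dt_D(e)$ for all $e$. It then yields the outcome of that schedule. So the pattern is the set of all outcomes, and is contained in $\mathcal T$. Each $D\in\mathcal T$ is an outcome, obtained by scheduling $D$ entirely before the others. ∎

Linear orders are special total preorders, but there is no corresponding inclusion between their patterns.

**Proposition 3.**

1. *The family $\{\{1\},\{2\}\}$ belongs to $\mathrm{Pat}(\mathsf{Lin})$ but not to $\mathrm{Pat}(\mathsf{TPre})$.*
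2. *The family $\mathcal W$ of Example 1 belongs to $\mathrm{Pat}(\mathsf{TPre})$ but not to $\mathrm{Pat}(\mathsf{Lin})$.*

*Proof.* (1) The visible tests $\langle a,\{b\}\rangle$ and $\langle b,\{a\}\rangle$ on two unconstrained points give this $\mathsf{Lin}$-pattern.

Now take any agendas and any schedule, and add a constant $s$ to $t_{\{1\}}$. There are reals $\alpha,\beta$ such that the outcome contains $1$ iff $s\le\alpha$, and contains $2$ iff $s\ge\beta$. For $s=(\alpha+\beta)/2$ it contains both or neither. So the family is not agenda-closed.

(2) We begin with a claim.

*Claim.* Suppose that two tests have equal truth values in every $\mathsf{Lin}$-solution of a system, and that both values occur. Then they have the same attacker.

Take injective solutions $p$, where both fail, and $q$, where both hold. After a small perturbation, the numbers $q(v)-p(u)$ for $\langle u,v\rangle\in V^2$ are pairwise distinct. Consider $h_s=\min(p+s,q)$ for $s\in\mathbb R$. It is injective, and hence a $\mathsf{Lin}$-solution, unless $s$ is one of those numbers. At each of those numbers, at most one pair of points is tied.

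As $s$ increases, the order of $h_s$ therefore passes from that of $p$ to that of $q$ by single transpositions. One of these makes both tests true. But a transposition changing $u<v$ into $v<u$ can make a test true only if its attacker is $u$. This proves the claim.

Suppose that $\mathcal W$ is a $\mathsf{Lin}$-pattern. Let $\tau_{ab}$ be the visible test for "$a$ defeats $b$", and let $x_{ab}$ be its attacker. For distinct $a,b,c$, add $\tau_{ac}$ and $\tau_{ca}$ to the observed tests. This selects the members of $\mathcal W$ in which $a$ and $c$ are tied. The claim then applies to $\tau_{ab},\tau_{cb}$, and also to $\tau_{ba},\tau_{bc}$. Hence
$$x_{12}=x_{32}=x_{31}=x_{21}=x_{23}=x_{13}.$$
Call this point $x$. Any two solutions of the original system can be represented by scores $p,q$ with $p(x)=q(x)$ and no other value in common. Then $\min(p,q)$ is an injective solution. A test with attacker $x$ holds in it iff it holds in $p$ or in $q$. So $\mathcal W$ is union-closed, contradicting Example 1. ∎

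### 3.5 The four levels

**Theorem 3.** *The classes $\mathrm{Pat}(\mathsf P)$ take exactly four values.*

1. *For $\mathsf{Any}$, $\mathsf{Anti}$, $\mathsf{Tot}$ and $\mathsf{PO}$, the value is the class of non-empty union-closed families.*
2. *For $\mathsf{Pre}$ and $\mathsf{Tour}$, it is the class of all non-empty families.*
3. *The values for $\mathsf{TPre}$ and $\mathsf{Lin}$ lie strictly between these two and are incomparable.*

*Proof.* Item 1 is Proposition 1. Item 2 follows from Theorem 1 and Proposition 2. Item 3 follows from Propositions 1 and 3, since neither family in Proposition 3 is union-closed. ∎

The top level is also where it becomes hard to check whether an observation is possible.

**Proposition 4.** *Given a pref-ISAF, with its arguments and attacks listed explicitly, and an observation, consider the problem of deciding whether some $\mathsf P$-completion agrees with the observation. It is NP-complete for $\mathsf{Pre}$ and $\mathsf{Tour}$, and solvable in polynomial time for the other six classes.*

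*Proof.* A preference relation is a polynomial certificate. Theorem 1 and Proposition 2, with Lemma 1(2), give reductions from satisfiability. For the other classes, pass to a test system and reject if $F\not\subseteq U$.

On the lowest level, if any legal relation exists, then the following one is legal and has the least strict part:

- for $\mathsf{Anti}$, the relation $F$;
- for $\mathsf{PO}$, the transitive closure of $F$;
- for $\mathsf{Tot}$, the relation $U$;
- for $\mathsf{Any}$, a relation that is symmetric on every pair where the bounds permit this, and takes the only permitted value on every other pair.

It suffices to check whether this relation is a solution.

For $\mathsf{TPre}$ we use the usual greedy method [1, 9]. Every condition in Section 3.4 has the weak form $p(x)\ge\min p[S]$ or the strict form $p(x)>\min p[S]$. By repeatedly deleting offending points, compute the largest set $B$ such that every condition with $x\in B$ is weak and has $S\cap B\ne\varnothing$. The minimum points of any solution form such a set, so we reject if $B$ is empty.

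Otherwise give $B$ a common score below all other points. This satisfies every condition whose set $S$ meets $B$, and the remaining conditions do not mention $B$. Remove $B$ and the satisfied conditions, and repeat until no points remain.

For $\mathsf{Lin}$, first discard the weak conditions with $x\in S$ and make all others strict. A solution of strict conditions can be perturbed to an injective one. ∎

### 3.6 A threshold for the number of observations

Auxiliary arguments are necessary in Theorem 1, because a theory with one argument cannot have an uncertain self-defeat [11, Proposition 6]. Could sufficiently many auxiliary arguments replace the observations, or all but a few of them? We show that they cannot.

Fix a test system and let $\mathsf P=\mathsf{Pre}$. Replacing $F$ by its transitive closure leaves the legal preorders unchanged, so we assume that $F$ is transitive. Put
$${\downarrow_R}z=\{u\mid uRz\},\qquad{\uparrow_R}z=\{v\mid zRv\}.$$
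A test $\langle z,S\rangle$ holds iff $S\not\subseteq{\uparrow_R}z\setminus{\downarrow_R}z$. This gives the following fact.

**Fact 2.** A test with attacker $z$ remains true if ${\downarrow}z$ grows and ${\uparrow}z$ shrinks.

For $z\in Z\subseteq V$, the **view** of $z$ on $Z$ in $R$ is the pair $\langle Z\cap{\downarrow_R}z,\ Z\cap{\uparrow_R}z\rangle$. Preorders with compatible views can be glued together.

**Lemma 2.** *Let $Q$ be a preorder on $Z\subseteq V$, and suppose that $F\subseteq U$. For each $z\in Z$, let $\mathcal R_z$ be a non-empty set of legal preorders in which $z$ has the same view on $Z$ as it has in $Q$. Let $G$ be the transitive closure of*
$$F\cup\{\langle u,z\rangle\mid z\in Z\text{ and }uRz\text{ for some }R\in\mathcal R_z\}.$$
*Then $G$ is legal and $G\cap Z^2=Q$. Moreover, ${\downarrow_G}z\supseteq{\downarrow_R}z$ and ${\uparrow_G}z\subseteq{\uparrow_R}z$ for all $z\in Z$ and $R\in\mathcal R_z$.*

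*Proof.* The inclusion of down-sets holds by definition, and it implies $Q\subseteq G$.

Suppose $uGv$. Either $uFv$, or there is a path
$$u\ F\ u_1\ R_1\ z_1\ F\ u_2\ R_2\ z_2\ \cdots\ u_n\ R_n\ z_n\ F\ v$$
with $z_i\in Z$ and $R_i\in\mathcal R_{z_i}$. In the first case, the pair belongs to $U$ and to every legal preorder.

In the second case, $z_{i-1}R_iz_i$ for each $i\ge2$. The view of $z_i$ gives $z_{i-1}Qz_i$. Hence $z_1Qz_n$, and the view of $z_1$ gives $z_1R_1z_n$. Therefore $uR_1v$, so $\langle u,v\rangle\in U$. This shows that $G$ is legal.

If also $u\in Z$, then $uR_1z_1$ gives $uQz_1$, and so $uQz_n$. For every $R\in\mathcal R_u$, the view of $u$ now gives $uRz_n$, and hence $uRv$. This proves the inclusion of up-sets, which in turn implies $G\cap Z^2\subseteq Q$. ∎

An **antichain** is a family in which no member properly contains another.

**Lemma 3.** *Suppose that the pattern is an antichain and that $Z$ contains the attackers of all observed tests. If solutions $R_1$ and $R_2$ have the same restriction to $Z$, then $D(R_1)=D(R_2)$.*

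*Proof.* We first show that $D(R)=D(R')$ whenever $R\subseteq R'$ are preorders and every preorder $M$ with $R\subseteq M\subseteq R'$ is a solution.

Let $M$ be the transitive closure of $R\cup{<_{R'}}$. Since $M\subseteq R'$, we have ${<_{R'}}\subseteq{<_M}$. We also have ${<_R}\subseteq{<_M}$. Indeed, suppose $xRy$ and $yMx$. A path witnessing $yMx$ lies on a cycle of $R'$, so it uses no pair from $<_{R'}$, and thus $yRx$. It follows that $D(M)\subseteq D(R)\cap D(R')$. Since the pattern is an antichain, the three sets are equal.

Now apply Lemma 2 to the common restriction of $R_1$ and $R_2$. Let $G_i$ result from taking $\mathcal R_z=\{R_i\}$ for all $z$, and let $G$ result from taking $\mathcal R_z=\{R_1,R_2\}$. Then
$$R_1\supseteq G_1\subseteq G\supseteq G_2\subseteq R_2.$$
Let $M$ be any preorder between $G_i$ and $R_i$, or between $G_i$ and $G$. It is legal, and for each $z\in Z$ it satisfies ${\downarrow_M}z\supseteq{\downarrow_{R_i}}z$ and ${\uparrow_M}z\subseteq{\uparrow_{R_i}}z$. By Fact 2, it is a solution. The first part of the proof therefore applies to all four inclusions. ∎

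Let $\kappa(m)$ be the least $k$ such that every non-empty family over an $m$-element set is a $\mathsf{Pre}$-pattern with $|O^+|\le k$. We place no bound on $O^-$ or on the size of the pref-ISAF.

**Theorem 4.** $\ m/2-O(\log m)\le\kappa(m)\le m+1$.

*Proof.* By Lemma 1, we may count observed tests.

*Upper bound.* Let $\mathcal T\subseteq\wp(E)$ be non-empty, with $|E|=m$. Take points $z$, $x_e$ for $e\in E$, and $y_D$ for $D\in\mathcal T$. Fix every $\langle z,y_D\rangle$. Fix $\langle x_e,y_D\rangle$ if $e\in D$, and forbid $\langle y_D,x_e\rangle$ if $e\notin D$. Observe $\langle z,\{y_D\mid D\in\mathcal T\}\rangle$ and the $m$ tests $\langle x_e,\{z\}\rangle$. Put $\tau_e=\langle z,\{y_D\mid e\in D\}\rangle$.

In a solution $R$, the point $z$ is tied with some $y_D$. Suppose that it is also tied with $y_{D'}$, and let $e\in D$. Then $x_eRz$, so the observed test for $x_e$ gives $zRx_e$. Hence $y_{D'}Rx_e$, which forces $e\in D'$. By symmetry, $D=D'$. Thus $D(R)=D$.

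Conversely, given $D\in\mathcal T$, make $\{z,y_D\}\cup\{x_e\mid e\in D\}$ and $\{x_e\mid e\notin D\}$ two incomparable classes of tied points. Put all other points in one class above them. This is a solution, and it yields $D$.

*Lower bound.* We count the non-empty antichains that are patterns of systems with at most $k$ observed tests. Given such a system, choose $Z=\{z_1,\dots,z_k\}$ containing all observed attackers. For each $e$, choose a set $Z_e\supseteq Z$ of size $k+1$ containing the attacker of $\tau_e$. Isolated dummy points may be added for this purpose.

Let $\mathcal Q$ be the set of restrictions of solutions to $Z$. Let $\mathcal Q_e$ be the set of restrictions to $Z$ of solutions in which $\tau_e$ holds. By Lemma 3, the pattern equals
$$\big\{\{e\mid Q\in\mathcal Q_e\}\ \big|\ Q\in\mathcal Q\big\}.$$

A preorder $Q$ on $Z$ belongs to $\mathcal Q$ iff, for each $z\in Z$, the view of $z$ in $Q$ is its view in some solution $R_z$. One direction is immediate. For the other, apply Lemma 2 with $\mathcal R_z=\{R_z\}$; the result is a solution by Fact 2. Each point has at most $4^k$ possible views, so $\mathcal Q$ is determined by $k4^k$ bits.

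Apply the same argument on $Z_e$, with $\tau_e$ added to the observed tests, and then restrict to $Z$. It shows that $\mathcal Q_e$ is determined by $(k+1)4^{k+1}$ bits. The whole pattern is therefore determined by at most $(m+1)(k+1)4^{k+1}$ bits, whatever the size of $V$.

There are $N=\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$ subsets of $E$ of size $\lfloor m/2\rfloor$. They form $2^N-1$ non-empty antichains. For $k=\kappa(m)$ we must therefore have
$$(m+1)(k+1)4^{k+1}\ \ge\ N-1.$$
Since $k\le m+1$, taking logarithms gives $k\ge m/2-O(\log m)$. ∎

## 4 Conclusion

**Recap.** The diagram shows the four classes of patterns. Each line is a strict inclusion, read upwards.

```
                 preorders = tournaments
                 (all non-empty families)
                   /                  \
        total preorders            linear orders
    (agenda-closed families)
                   \                  /
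   arbitrary = antisymmetric = total relations = partial orders
              (non-empty union-closed families)
```

Once observations and auxiliary arguments are allowed, the usual assumption that preferences are preorders gives uncertain preferences the full expressivity of dep-IAFs. Excluding either ties or incomparability removes this universality and makes consistency of observations tractable.

**Future work.** We leave three questions open. The first is to characterise $\mathrm{Pat}(\mathsf{Lin})$, which we have only located in the diagram. The second is to close the factor of two in Theorem 4. The third is to determine how the levels change when the agent observes which arguments her opponent accepts under a given semantics, instead of observing defeats. This would connect the present classification with inverse problems for preferences [12] and with signatures of semantics [4].

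## References

[1] M. Bodirsky and J. Kára. The complexity of temporal constraint satisfaction problems. *Journal of the ACM*, 57(2), 2010.

[2] M. Broxvall and P. Jonsson. Point algebras for temporal reasoning: Algorithms and complexity. *Artificial Intelligence*, 149(2):179–220, 2003.

[3] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2):321–357, 1995.

[4] P. E. Dunne, W. Dvořák, T. Linsbichler and S. Woltran. Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence*, 228:153–178, 2015.

[5] B. Fazzinga, S. Flesca and F. Furfaro. Reasoning over attack-incomplete AAFs in the presence of correlations. In *Proceedings of KR 2021*, pages 301–311, 2021.

[6] M. Kompatscher and T. V. Pham. A complexity dichotomy for poset constraint satisfaction. In *Proceedings of STACS 2017*, 2017.

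[7] S. Modgil and H. Prakken. Resolutions in structured argumentation. In *Proceedings of COMMA 2012*, 2012.

[8] S. Modgil and H. Prakken. A general account of argumentation with preferences. *Artificial Intelligence*, 195:361–397, 2013.

[9] R. H. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 33(2):393–415, 2004.

[10] C. Proietti and A. Yuste-Ginel. Expressivity results for structured argumentation frameworks with uncertain rules and premises. *Journal of Artificial Intelligence Research*, 87, Article 15, 2026.

[11] A. Yuste-Ginel. Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055, 2026.

[12] A. Zaninotto, B. Yun, N. Oren and S. Vesic. On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958, 2026.
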